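# Time-Reversal Differential Network Analysis: Direct Connections from Two Channels of a Dense Nonlinear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network analysis of brain recordings aims to determine which regions act directly on which others. The usual route is to adjust for all remaining nodes, which fails when the network is dense or mostly unrecorded. We show that, for rapidly sampled diffusions, the difference between a time series and its time reversal needs no adjustment. A statistic computed from two channels estimates the curl of the drift between them, with error bounds that do not depend on the size of the network. For $p$ channels recorded for time $T$, the minimax rate for the mean curl is $(\log p/T)^{1/3}$, without any sparsity. For additive couplings we determine exactly what two channels identify. No linear coupling is identifiable, whereas every saturating coupling is. The directed graph among the recorded nodes of a nonlinear network can then be recovered in time of order $\log p$, with arbitrarily many hidden nodes. We also obtain confidence intervals for the weights, and nearly parametric rates in smooth networks.

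## 1 INTRODUCTION

A central aim in the analysis of neural time series is to learn effective connectivity, the direct influence of one region on another (Friston, 2011). The inverse spectral density is used as a proxy because it adjusts each pair of channels for the others (Dahlhaus, 2000). Since brain networks need not be sparse, Hellstern et al. (2024) proposed the SDD estimator, which requires only that the *difference* of two inverse spectral densities be sparse. Hellstern et al. (2026) developed inference for it.

Adjustment has two weaknesses. It requires some sparsity when channels outnumber observations, and it cannot remove the effect of a node that was not recorded. In recurrent networks the resulting errors persist even with abundant data (Das and Fiete, 2020).

Existing guarantees therefore restrict the rest of the network. They assume that it is sparse and fully observed (Bento et al., 2010), that hidden nodes are few (Jalali and Sanghavi, 2012; Geiger et al., 2015), that coupling is weak (Nykamp, 2007), or that the graph meets identifying conditions (Garcez Vicente and Salehkaleybar, 2026). For linear systems some restriction is unavoidable, because different networks can produce the same recordings (Gill and Li, 2025).

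Our starting point is a remark of Hellstern et al. (2024) that their method can also compare two frequencies. Comparing $\lambda$ with $-\lambda$ amounts to comparing a series with its time reversal. We show that this differential network has a nonlinear counterpart, the curl of the drift, and that each of its entries can be estimated from the two channels concerned. The curl between nodes $i$ and $j$ is the influence of $j$ on $i$ minus the influence of $i$ on $j$. With nonlinear additive couplings, the first term varies with the state of $j$ and the second with the state of $i$, so the two can be separated. To our knowledge, this gives the first finite-sample guarantees for directed connections in a dense nonlinear diffusion network with an unrestricted number of hidden nodes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Averages over blocks are written $\langle a_k\rangle=n^{-1}\sum_{k=1}^n a_k$. The past of the whole system is $\mathcal F_t$, and $\mathbb E_x$ denotes expectation from $X_0=x$. Positive constants $c,C$ may depend on the fixed quantities in a statement ($K,H,\varphi,\theta,\alpha,m$). They never depend on $N$, $p$, $\delta$ or $T$. We take $p\ge4$.

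## 2 METHOD

**(A) Inputs.** A network of $N$ nodes evolves as
$$dX_t=b(X_t)\,dt+\Sigma\,dW_t,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_N),\tag{1}$$
where $W$ is a standard Brownian motion and $\mathbb E|X_0|^2<\infty$. The first $p$ coordinates are recorded at spacing $\delta\le1$ up to time $T=3n\delta$. The quantities $N$, $b$ and $\Sigma$ are unknown.

**Assumption 1.** The drift $b$ is continuously differentiable, $\sup_x\|\nabla b(x)\|\le K$, and $1/K\le\sigma_l\le K$ for all $l$.

**(B) The Time-Reversal Difference.** For $i\neq j$ define the *curl*
$$\omega_{ij}(x)=\sigma_j^2\,\partial_jb_i(x)-\sigma_i^2\,\partial_ib_j(x).$$
It vanishes whenever neither node acts directly on the other, whatever common inputs or indirect paths they share. For a stationary system we set $\Omega_{ij}=\mathbb E\,\omega_{ij}(X_0)$ for $i,j\le p$, with zero diagonal. If $b$ is linear and $f$ is the spectral density of *all* $N$ nodes, then
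$$\{f^{-1}(\lambda)-f^{-1}(-\lambda)\}_{ij}=\frac{4\pi\mathrm i\lambda}{\sigma_i^2\sigma_j^2}\,\Omega_{ij},\tag{2}$$
as shown in Appendix A. Thus $\Omega$ is a spectral differential network that is adjusted for the hidden nodes as well as the recorded ones.

**(C) Computing the Block Statistics.** Let $t_k=3\delta(k-1)$. In block $k$, form two consecutive second differences,
$$u_k=X_{t_k+2\delta}-2X_{t_k+\delta}+X_{t_k},\qquad v_k=X_{t_k+3\delta}-2X_{t_k+2\delta}+X_{t_k+\delta},$$
and for a recorded pair $i\ne j$ set
$$Y_k=\delta^{-2}\,(v_{k,i}u_{k,j}-u_{k,i}v_{k,j}).\tag{3}$$
Reversing time within the block exchanges $u_k$ and $v_k$, and so changes the sign of $Y_k$.

**(D) Direct Estimation of the Curl.** We estimate the mean curl by $\hat\Omega_{ij}=\langle Y_k\rangle$. To see how the curl depends on the state, we regress $Y_k$ on functions of $(X_{t_k,i},X_{t_k,j})$.

**(E) Output.** Call the network *additive* if $\partial_jb_i(x)=\varphi_{ij}'(x_j)$ for all recorded $i\ne j$. We refer to $\varphi_{ij}$ as the coupling from $j$ to $i$. This does not restrict the dynamics of the hidden nodes or the form of the input they supply. In an additive network,
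$$\omega_{ij}(x)=\sigma_j^2\varphi_{ij}'(x_j)-\sigma_i^2\varphi_{ji}'(x_i).\tag{4}$$
If $\varphi_{ij}=A_{ij}\varphi$ for a known activation $\varphi$, put $z_k=(\varphi'(X_{t_k,j}),-\varphi'(X_{t_k,i}))^\top$ and compute
$$\hat G=\langle z_kz_k^\top\rangle,\qquad\hat\beta=\hat G^{-1}\langle z_kY_k\rangle,\qquad\hat\sigma_j^2=\frac{\langle u_{k,j}^2\rangle}{2\delta},\qquad\hat A_{ij}=\frac{\hat\beta_1}{\hat\sigma_j^2}.\tag{5}$$
Each weight is obtained from a regression with two covariates. All $p(p-1)$ weights cost $O(np^2)$ operations.

## 3 THEORY

Our basic inequality requires neither stationarity nor mixing. The rest of the network enters it only through $K$ and through the predictable part of the second differences,
$$r_i(x)=\delta^{-2}\{(\mathbb E_xu_{1,i})^2+(\mathbb E_xv_{1,i})^2\},\qquad R_i=\langle r_i(X_{t_k})\rangle .$$

**Theorem 1.** *Suppose Assumption 1 holds. Let $g_k$ be $\mathcal F_{t_k}$-measurable with $|g_k|\le1$, and let*
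$$\bar\omega_k=\frac1\delta\int_\delta^{2\delta}\mathbb E[\omega_{ij}(X_{t_k+s})\mid\mathcal F_{t_k}]\,ds .$$
*For $1\le\zeta\le n$, with probability at least $1-4e^{-\zeta}$,*
$$|\langle g_k(Y_k-\bar\omega_k)\rangle|\le C\Big(\delta+\sqrt{\frac{\zeta}{\delta T}}+R_i+R_j\Big).$$

The terms $R_i$ and $R_j$ are absorbed by the other two under either of the following conditions.

**Assumption 2.** One of the following holds.

- (a) *Geometric forgetting.* For all $x,y$ we have $(b(x)-b(y))^\top(x-y)\le-|x-y|^2/K$. The process is stationary, and $|\mathbb EX_{0,i}|\le K$ for $i\le p$.
- (b) *Bounded inputs.* For every node $l$ there is $\gamma_l\in[1/K,K]$ with $\sup_x|b_l(x)+\gamma_lx_l|\le K$. Also, $\sum_{l'}\sup_x|\partial_{l'}b_l(x)|\le K$ and $\mathbb E\exp(X_{0,l}^2/K^2)\le2$.

Condition (a) is an operator-norm analogue of the geometric decay assumed by Hellstern et al. (2024). It allows all-to-all connections of size $N^{-1/2}$. Condition (b) allows strong coupling, oscillation and multiple metastable states. Write
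$$\varepsilon_T=\delta+\sqrt{\frac{\log p}{\delta T}},$$
which is of order $(\log p/T)^{1/3}$ when $\delta\asymp(\log p/T)^{1/3}$.

**Theorem 2.** *(i) Under Assumptions 1 and 2(a), for any $H>0$, if $\varepsilon_T\le c$ then $\|\hat\Omega-\Omega\|_\infty\le C\varepsilon_T$ with probability at least $1-p^{-H}$.*

*(ii) Let $K\ge2$ and $T\ge\log p$. For every estimator $\tilde\Omega$, even one that uses the continuous paths of the $p$ channels, some system satisfying Assumptions 1 and 2(a) has*
$$\mathbb P\big(\|\tilde\Omega-\Omega\|_\infty\ge c(\log p/T)^{1/3}\big)\ge1/3 .$$

The next theorem shows that the curl contains everything the recordings can reveal about a pair of additive couplings.

**Theorem 3.** *Consider additive networks that satisfy Assumption 1 for some $K$, with any number of hidden nodes.*

*(i) If two such networks give the same law to $(X_{t,i},X_{t,j})_{t\ge0}$, then they share $\sigma_i$ and $\sigma_j$, and for some constant $\kappa$ their couplings satisfy*
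$$\tilde\varphi_{ij}'=\varphi_{ij}'+\kappa/\sigma_j^2,\qquad\tilde\varphi_{ji}'=\varphi_{ji}'+\kappa/\sigma_i^2.\tag{6}$$

*(ii) Conversely, for any such network and any $\kappa\in\mathbb R$, there is a network with one more hidden node that satisfies (6) and gives the same law to all the original nodes. It is linear if the original network is linear.*

*In particular, among networks with bounded couplings, two channels determine $\varphi_{ij}'$ and $\varphi'_{ji}$. Among linear networks, neither weight is determined.*

The proofs are given in Appendix C. Time asymmetry is a familiar tool. It underlies irreversible circulation (Tomita and Tomita, 1974), imaginary coherence (Nolte et al., 2004), force inference (Frishman and Ronceray, 2020) and recent tests of directionality (Bhandari, 2026). Ordinary circulation is the first-order term in the lag of the antisymmetric cross-covariance, and it can be nonzero for unconnected nodes. Statistic (3) cancels that term and keeps the next.

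The closest earlier idea is due to Zhang et al. (2019). They showed by formal calculation and simulation that fast noise leaves a signature in pairwise correlations at the lag of a *delayed* link, even when all other nodes are hidden. In (1) there is no delay, so the signatures of the two directions fall at the same lag and only their difference is visible. Our contributions are the separation of the two directions, the exact identified set, and the dimension-free upper and lower bounds. Short time windows also avoid mixing conditions in the work of Bresler et al. (2018) on Glauber dynamics. The use of nonlinearity to orient an edge is familiar from additive noise models (Hoyer et al., 2009).

Two intermediate results explain why $N$ does not appear. Lemma 1 shows that indirect paths and common inputs change the relevant conditional covariances only at order $\delta^3$, while a direct connection contributes at order $\delta^2$. Lemma 2 shows that the input to a node moves by $O(\sqrt\delta)$ within a block, although the state moves by about $\sqrt{N\delta}$.

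## 4 APPLICATION TO NEURAL RATE NETWORKS

The standard rate model has drift $b(x)=-x+A\varphi(x)$, with $\varphi$ applied to each coordinate. The following result needs this structure only among the recorded nodes.

**Theorem 4.** *Suppose Assumption 1 holds and the network is additive with $\varphi_{ij}=A_{ij}\varphi$. Assume that $\varphi$ is known, is not affine, and has bounded continuous derivatives of orders one to three.*

*(i) Under Assumption 2, for any $H>0$, if $\varepsilon_T\le c$ then with probability at least $1-p^{-H}$,*
$$\max_{i\ne j\le p}|\hat A_{ij}-A_{ij}|\le C\varepsilon_T .$$

*(ii) Under Assumption 2(a), along any sequence of systems with $\delta T\to\infty$ and $\delta^3T\to0$,*
$$\frac{\hat A_{ij}-A_{ij}}{\hat s_{ij}}\Rightarrow N(0,1),\qquad\hat s_{ij}^2=\frac{6\,\hat\sigma_i^2\,(\hat G^{-1})_{11}}{\hat\sigma_j^2\,n\delta^2}.$$

*(iii) In place of Assumption 2, suppose that $\sup_t\mathbb E(|X_t|^2+|b(X_t)|^2)\le KN$ and that all pairs of nodes have couplings of the stated form. Record a uniformly random pair $(i,j)$. For any $\alpha>0$, if $\delta+(\delta T)^{-1/2}\le c$, then $|\hat A_{ij}-A_{ij}|\le C\{\delta+(\delta T)^{-1/2}\}$ with probability at least $1-\alpha$.*

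Part (iii) covers $b(x)=-x+A\tanh(x)$, started from zero, for any $A$ of bounded operator norm. This includes dense networks whose gain is far too large for contraction.

The graph can also be recovered when the couplings are unknown and differ from edge to edge. Divide $[-K,K]$ into $\lceil40K^6/\theta\rceil$ equal intervals. For each product $I\times J$ of two intervals, average $Y_k$ over the blocks with $X_{t_k,i}\in I$ and $X_{t_k,j}\in J$. Declare an edge $j\to i$ if two averages with the same $I$ differ by more than $\theta/(2K^2)$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the network is additive, with $\varphi_{ij}\in C^3$ and $|\varphi_{ij}''|,|\varphi_{ij}'''|\le K$. Suppose each $\varphi_{ij}'$ either vanishes identically or varies by at least $\theta$ over $[-K,K]$. For any $H>0$, if $\delta\le c$ and $T\ge C\delta^{-1}\log p$, then this rule recovers the directed graph on the recorded nodes with probability at least $1-p^{-H}$.*

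For a fixed small $\delta$, the required time is of order $\log p$, whatever the number of hidden nodes. Finally, smoothness improves the rate in $T$. Fix an integer $m\ge1$ and use blocks of length $3m\delta$. From the start of each block, compute $Y_k$ and $u_{k,j}^2/(2a\delta)$ at each spacing $a\delta$, $a=1,\dots,m$. Combine the $m$ versions with weights $w_a=(-1)^{a-1}\binom ma$, and let $\hat A^{[m]}$ be the resulting form of (5).

**Theorem 6.** *Suppose Assumptions 1 and 2(b) hold, and*
$$b_l(x)=-\gamma_lx_l+\mu_l+\sum_{l'}A_{ll'}\varphi(x_{l'}),\qquad|\mu_l|+\sum_{l'}|A_{ll'}|\le K,$$
*for all nodes. Let $\varphi$ be known, nonconstant and bounded, with bounded derivatives of all orders. For any $m$ and $H$, with probability at least $1-p^{-H}$,*
$$\max_{i\ne j\le p}|\hat A^{[m]}_{ij}-A_{ij}|\le C\Big(\delta^m(\log p)^C+\sqrt{\frac{\log p}{\delta T}}\Big),$$
*provided the expression in parentheses is at most $c$. Hence the rate $T^{-m/(2m+1)}$ is attained, up to powers of $\log p$, for every $m$.*

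## 5 DISCUSSION

The results remove sparsity and full observation at the price of assumptions on sampling and noise. The sampling interval must be short compared with the time scale of the dynamics. The white noise at each node must be private, so that shared input arrives through other nodes. Measurement noise and instantaneous mixing of channels are not covered. The method therefore complements SDD, which applies at any fixed sampling rate.

The lower bound in Theorem 2 concerns general Lipschitz drifts. The exact rate for smooth rate networks remains open. So does a bound that is uniform over pairs in the setting of Theorem 4(iii). We have not evaluated the method numerically.

## 6 CONCLUSION

For a diffusion network, each entry of the time-reversal difference can be estimated from two channels at a rate that does not depend on the size of the network. For linear networks this reveals only the asymmetry of each connection, and nothing more about that pair of weights is identifiable. For nonlinear additive networks it reveals the directed connections themselves.

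# Appendix

## A ADDITIONAL DETAILS FOR METHODS

For a stationary system with $b(x)=Ax$,
$$f^{-1}(\lambda)=2\pi(-\mathrm i\lambda I-A^\top)\Sigma^{-2}(\mathrm i\lambda I-A).$$
The part that is odd in $\lambda$ is $2\pi\mathrm i\lambda\,\Sigma^{-2}(A\Sigma^2-\Sigma^2A^\top)\Sigma^{-2}$. Since $(A\Sigma^2-\Sigma^2A^\top)_{ij}=\Omega_{ij}$, this proves (2).

## B FUNCTIONAL DEPENDENCE FRAMEWORK

We measure the dependence of a functional $F$ on the noise at time $s$ by its Malliavin derivative $D_sF\in\mathbb R^N$ (Nualart, 2006). We use three standard facts, the last two of which follow from the Clark–Ocone formula.

- *Integration by parts.* For deterministic $h\in L^2$, $\mathbb E[F\int h^\top dW]=\mathbb E\int h_s^\top D_sF\,ds$.
- *Poincaré inequality.* $\mathrm{Var}\,F\le\mathbb E\int|D_sF|^2ds$.
- *Concentration.* If $\int|D_sF|^2ds\le V$ almost surely, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2V/2}$ for all $\lambda$. We say that $F$ has variance proxy $V$.

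Let $J_{s,t}$ solve $\partial_tJ_{s,t}=\nabla b(X_t)J_{s,t}$ with $J_{s,s}=I$. For Lipschitz $g\in C^1$,
$$D_sg(X_t)=\Sigma J_{s,t}^\top\nabla g(X_t)\,\mathbf 1\{s\le t\},\qquad\partial_sJ_{s,t}=-J_{s,t}\nabla b(X_s).\tag{7}$$
Under Assumption 1, $\|J_{s,t}-I\|\le C(t-s)$ for $0\le t-s\le4$.

Under Assumption 2(a), the stationary solution is a functional of a two-sided Brownian motion, and $\|J_{s,t}\|\le e^{-(t-s)/K}$. Hence
$$\mathrm{Var}\,g(X_0)\le C\,\mathbb E|\nabla g(X_0)|^2.\tag{8}$$
Moreover, adding $h_s\,ds$ to the noise moves $X_t$ by at most $K\int_{-\infty}^te^{-(t-s)/K}|h_s|\,ds$. By Cauchy–Schwarz, the squares of these displacements at $t_1,\dots,t_n$ sum to at most $C\delta^{-1}\int|h_s|^2ds$. Therefore, for $C$-Lipschitz $g$,
$$\langle g(X_{t_k})\rangle\quad\text{and}\quad\langle|g(X_{t_k})|^2\rangle^{1/2}\quad\text{have variance proxy }C/T.\tag{9}$$
In the second expression, $g$ may be vector valued.

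## C THEORETICAL RESULTS

We first analyze one block. Write $u=u_1$ and $v=v_1$. Put $\bar u=\mathbb E_xu$ and $u^\circ=u-\bar u$, and define $\bar v$ and $v^\circ$ in the same way.

**Lemma 1 (One block).** *Under Assumption 1, for every starting point $x$, the variables $u_i$ and $v_i$ have variance proxy $C\delta$, and for $i\ne j$,*
$$\Big|\mathbb E_x[v_i^\circ u_j^\circ-u_i^\circ v_j^\circ]-\delta\int_\delta^{2\delta}\mathbb E_x\omega_{ij}(X_t)\,dt\Big|\le C\delta^3 .$$

*Proof.* Let $k_1$ and $k_2$ take the values $(-1,1,0)$ and $(0,-1,1)$ on the three thirds of $[0,3\delta]$, so that $u=\int k_1\,dX$ and $v=\int k_2\,dX$. Put $\xi=\int k_1\,dW$ and $\xi'=\int k_2\,dW$. Then
$$u_i^\circ=\sigma_i\xi_i+\tilde u_i,\qquad\tilde u_i=\int k_1(t)\{b_i(X_t)-\mathbb E_xb_i(X_t)\}\,dt,$$
and likewise $v_i^\circ=\sigma_i\xi_i'+\tilde v_i$. By (7), $|D_s\tilde u_i|\le C\delta$ on $[0,3\delta]$, and the derivative vanishes afterwards. So $\tilde u_i$ has variance proxy $C\delta^3$, as does $\tilde v_i$. This gives the first claim.

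Now expand $v_i^\circ u_j^\circ-u_i^\circ v_j^\circ$. Products of two Brownian terms have mean zero, since $i\ne j$. Products of two drift terms have mean $O(\delta^3)$, by Cauchy–Schwarz. For the mixed terms, integration by parts gives
$$\sigma_j\mathbb E_x[\tilde v_i\xi_j-\tilde u_i\xi_j']=\sigma_j^2\int_0^{3\delta}\!\!\int_0^t\{k_2(t)k_1(s)-k_1(t)k_2(s)\}\,\mathbb E_x[\nabla b_i(X_t)^\top J_{s,t}e_j]\,ds\,dt .$$
Replacing $J_{s,t}$ by $I$ costs $O(\delta^3)$. A direct calculation shows that
$$\int_0^t\{k_2(t)k_1(s)-k_1(t)k_2(s)\}\,ds=\delta\,\mathbf 1\{\delta<t<2\delta\}$$
for almost every $t$. These mixed terms therefore contribute $\sigma_j^2\delta\int_\delta^{2\delta}\mathbb E_x\partial_jb_i(X_t)\,dt+O(\delta^3)$. The remaining mixed terms are obtained by exchanging $i$ and $j$ and changing the sign. ∎

**Lemma 2 (Increments of Lipschitz functions).** *Under Assumptions 1 and 2(a), if $g\in C^1$ and $|\nabla g|\le K$, then $\mathbb E|g(X_t)-g(X_0)|^2\le Ct$ for $t\ge0$.*

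*Proof.* Let $\chi$ be a smooth probability density supported in $(0,\eta)$. Set $F_t=\int\chi(a)g(X_{t+a})\,da$ and $G=g(X_0)$. By (7), $s\mapsto D_sF_t$ belongs to the Sobolev space $H^1(\mathbb R)$, with norm bounded by a constant depending on $\chi$.

The Wiener chaos kernels of $F_t$ are those of $F_0$ with every argument shifted by $t$. Differentiating the $q$th kernel in $t$ gives $q$ terms, which have equal inner products with the symmetric $q$th kernel of $G$. Summing over $q$,
$$\frac d{dt}\mathrm{Cov}(F_t,G)=-\mathbb E\int(\partial_sD_sF_t)^\top D_sG\,ds .$$
Termwise differentiation is justified by Cauchy–Schwarz and the $H^1$ bound.

The derivative $D_sG$ vanishes for $s>0$. For $s<0\le t$, the indicator in (7) equals one throughout the support of $\chi$. Thus both factors in the integral are at most $Ce^{-|s|/K}$, uniformly in $\chi$, and $|\mathrm{Cov}(F_t-F_0,G)|\le Ct$. Let $\eta\to0$ and use
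$$\mathbb E|g(X_t)-g(X_0)|^2=2\,\mathrm{Cov}\big(g(X_0)-g(X_t),\,g(X_0)\big).\qquad∎$$

Let $m_0=\lceil1/(3\delta)\rceil$ and $s_0=3\delta m_0\in[1,4]$. Define
$$h_i(x)=\mathbb E_x|X_{s_0,i}|+\frac1\delta\int_0^{2\delta}\mathbb E_x|b_i(X_s)|\,ds,\qquad M_i=\langle h_i(X_{t_k})\rangle .$$

**Lemma 3 (Concentration of the predictable terms).** *Under Assumptions 1 and 2, for $i\le p$ and $1\le\zeta\le T$, with probability at least $1-2e^{-\zeta}$,*
$$R_i\le C(\delta+\zeta/T),\qquad M_i\le C .$$
*Under Assumption 2(b), the first bound improves to $R_i\le C\delta$.*

*Proof.* We have $\bar u_i=\int_0^\delta\mathbb E_x[b_i(X_{t+\delta})-b_i(X_t)]\,dt$, and similarly for $\bar v_i$.

*Case (a).* Lemma 2 and Jensen's inequality give $\mathbb ER_i\le C\delta$. The map $x\mapsto(\bar u_i,\bar v_i)/\delta$ is $C$-Lipschitz, so (9) gives $R_i^{1/2}\le C\sqrt\delta+C\sqrt{\zeta/T}$ with probability at least $1-e^{-\zeta}$. The function $h_i$ is also $C$-Lipschitz. Its mean is bounded, by (8), because $\mathbb Eb_i(X_0)=0$ and $|\mathbb EX_{0,i}|\le K$. Apply (9) again.

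*Case (b).* Variation of constants gives
$$X_{t,l}=e^{-\gamma_lt}X_{0,l}+Z_{t,l}+O(1),\tag{10}$$
where $Z_{\cdot,l}$ is an Ornstein–Uhlenbeck process started at zero and the last term is bounded by $K^2$. The argument for (9) applies to $Z_{\cdot,l}$. Hence $\|\langle X_{t_k,l}^2\rangle\|_{L^q}\le C(1+q/T)$ for all $q\ge1$.

Let $d_{il}=\sup_x|\partial_lb_i(x)|$, so that $\sum_ld_{il}\le K$. For $t\le2\delta$ we have $\mathbb E_x|X_{t+\delta,l}-X_{t,l}|\le C(\sqrt\delta+\delta|x_l|)$. Therefore
$$r_i(x)\le C\Big(\delta+\delta^2\sum_ld_{il}x_l^2\Big),\qquad h_i(x)\le C(1+|x_i|).$$
Minkowski's inequality, followed by Markov's inequality with $q=\zeta$, completes the proof. ∎

The next lemma shows that two channels visit any fixed region regularly, whatever the other nodes do.

**Lemma 4 (Occupation).** *Suppose Assumption 1 holds. Fix $M>0$ and a square $B\subset\mathbb R^2$. There is $c=c(K,M,B)>0$ such that, for $T\ge1/c$,*
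$$\mathbb P\Big(M_i+M_j\le M,\ \ \langle\mathbf 1\{(X_{t_k,i},X_{t_k,j})\in B\}\rangle<c\Big)\le e^{-cT}.$$

*Proof.* We use the shift argument of Wang (2014). For $y\in\mathbb R^N$, the process $X_t+ty/s_0$ solves (1) on $[0,s_0]$ after an adapted drift of size at most $C|y|$ is added to the noise. Girsanov's theorem and Cauchy–Schwarz give, for every Borel set $E$,
$$\mathbb P_x(X_{s_0}+y\in E)^2\le e^{C|y|^2}\,\mathbb P_x(X_{s_0}\in E).\tag{11}$$

If $h_i(x)+h_j(x)\le2M$, then $(X_{s_0,i},X_{s_0,j})$ lies in $[-4M,4M]^2$ with probability at least $1/2$. Cover this set by finitely many translates of $B$, and apply (11) to the most likely one, with $y$ supported on $\{i,j\}$. This gives $\mathbb P_x((X_{s_0,i},X_{s_0,j})\in B)\ge c_1>0$. On the event $M_i+M_j\le M$, this bound applies to $x=X_{t_k}$ for at least half of the blocks.

Let $I_k=\mathbf 1\{(X_{t_k,i},X_{t_k,j})\in B\}$ and $U_k=I_{k+m_0}-\mathbb E[I_{k+m_0}\mid\mathcal F_{t_k}]$. Along each residue class modulo $m_0$, the $U_k$ are martingale differences. Hölder's inequality and Hoeffding's lemma give $\mathbb E\exp(\lambda\sum_kU_k)\le\exp(\lambda^2m_0n/8)$. Since $n/m_0\ge T/4$, we have $\langle U_k\rangle\ge-c_1/4$ outside an event of probability $e^{-cT}$. Finally, $|\langle I_{k+m_0}\rangle-\langle I_k\rangle|\le4/T$. ∎

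We can now prove the theorems. For statements that are uniform over pairs we take $\zeta=C\log p$ and a union bound. The condition $\varepsilon_T\le c$ then ensures that $1\le\zeta\le\min(n,T)$.

**Proof of Theorem 1.** Condition on $\mathcal F_{t_k}$, and split $u_k$ and $v_k$ into their conditional means and centered parts. This gives $Y_k=Y_k^\circ+Y_k^\times+\bar Y_k$, where the three terms contain two, one and no centered factors.

By Lemma 1, $Y_k^\circ$ has conditional mean $\bar\omega_k+O(\delta)$ and conditional sub-exponential norm at most $C/\delta$. Bernstein's inequality for martingales gives, with probability at least $1-2e^{-\zeta}$,
$$|\langle g_k(Y_k^\circ-\bar\omega_k)\rangle|\le C\delta+C\delta^{-1}\sqrt{\zeta/n}\le C\Big(\delta+\sqrt{\zeta/(\delta T)}\Big).$$

The term $Y_k^\times$ is conditionally centered, with variance proxy $C\delta^{-1}(r_i+r_j)(X_{t_k})$. The exponential supermartingale therefore gives, for any fixed $\lambda>0$ and with probability at least $1-2e^{-\zeta}$,
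$$|\langle g_kY_k^\times\rangle|\le C\lambda\,\frac{R_i+R_j}\delta+\frac\zeta{\lambda n}.\tag{12}$$
Take $\lambda=\delta$. Since $\zeta\le n$, we have $\zeta/(\delta n)\le\delta^{-1}\sqrt{\zeta/n}$. Finally, $\langle|\bar Y_k|\rangle\le(R_i+R_j)/2$. ∎

**Proof of Theorem 2(i).** By Theorem 1 and Lemma 3, it remains to bound $\langle\bar\omega_k\rangle-\Omega_{ij}$. Here $\bar\omega_k$ is a bounded function of $X_{t_k}$ with mean $\Omega_{ij}$.

Write $P_tg(x)=\mathbb E_xg(X_t)$. For Lipschitz $g\in C^1$, the Clark–Ocone formula and (8) give
$$\mathrm{Var}\,g(X_0)-\mathrm{Var}\,P_tg(X_0)=\int_0^t\mathbb E|\Sigma\nabla P_sg(X_0)|^2ds\ge ct\,\mathrm{Var}\,P_tg(X_0).$$
By density, $P_{3\delta}$ has norm $\varrho\le1-c\delta$ on centered square-integrable functions.

For a stationary Markov chain with this property, an average of $n$ values of a function with range of length $L$ deviates from its mean by more than $a$ with probability at most
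$$2\exp\Big(-\frac{1-\varrho}{1+\varrho}\,\frac{2na^2}{L^2}\Big)$$
(Fan et al., 2021). Hence $|\langle\bar\omega_k\rangle-\Omega_{ij}|\le C\sqrt{\zeta/T}$ with probability at least $1-2e^{-\zeta}$. ∎

**Proof of Theorem 2(ii).** *Construction.* For small $\eta>0$ put $S(y)=\frac\eta4\sin(y/\eta)$. For $\iota\in\{0,1\}$, consider the stationary system
$$\begin{aligned}dX_1&=\{-X_1+\iota S(X_2+X_3)\}\,dt+dW_1,\\ dX_2&=-X_2\,dt+dW_2,\\ dX_3&=\{-X_3-S(X_2+X_3)\}\,dt+dW_3,\end{aligned}$$
in which node 3 is hidden. Its Jacobian is within $1/2$ of $-I$, and its mean is zero by symmetry. So Assumptions 1 and 2(a) hold with $K=2$.

The sum $y=X_2+X_3$ is a diffusion with generator $\mathcal LF=F''-(y+S)F'$. Its stationary density is proportional to $\exp\{-y^2/2+(\eta^2/4)\cos(y/\eta)\}$. Expanding the exponential gives $\mathbb E\cos(y/\eta)=\eta^2/8+O(\eta^4)$. Thus $\Omega_{12}=\frac\iota4\mathbb E\cos(y/\eta)$ is zero for $\iota=0$, and is at least $\eta^2/64$ for $\iota=1$ and small $\eta$.

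*Reduction to filtering.* Let $Q_\iota$ be the law of the first two coordinates on $[0,T]$. Under $\iota=1$, let $\pi_t$ denote conditional expectation of a function of $y_t$ given these coordinates on $[0,t]$.

Given $(W_2,W_3)$, the initial value of node 1 is Gaussian with variance $1/2$ and mean at most $\eta/4$ in absolute value. The initial values therefore contribute at most $\eta^2$ to the Kullback–Leibler divergence. By the innovation representation and Girsanov's theorem,
$$\mathrm{KL}(Q_1\|Q_0)\le\eta^2+\frac12\int_0^T\mathbb E\,\pi_t(S)^2dt\le\eta^2+\eta^2\int_0^TV_0(t)\,dt,$$
where $V_q(t)=\mathbb E|\pi_t(F_q)|^2$ and $F_q(y)=y^qe^{\mathrm iy/\eta}$.

*The filter cannot track the phase.* The filtering equation with correlated noise (Fujisaki et al., 1972) reads
$$d\pi_t(F)=\pi_t(\mathcal LF)\,dt+\pi_t(F')\,dW_2+\{\pi_t(FS)-\pi_t(F)\pi_t(S)\}\,d\nu,$$
where the innovation $\nu$ of node 1 is a Brownian motion independent of $W_2$. By Itô's formula, for $q=0,1$,
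$$V_q'\le2\,\mathrm{Re}\,\mathbb E\big[\overline{\pi_t(F_q)}\,\pi_t(\mathcal LF_q)\big]+\mathbb E|\pi_t(F_q')|^2+C\eta^2 .$$

For $q=1$, we have $\mathcal LF_1=-\eta^{-2}F_1+O((1+y^2)/\eta)$ and $F_1'=\mathrm i\eta^{-1}F_1+F_0$. Hence
$$V_1'\le-\eta^{-2}V_1+C\eta^{-1}V_1^{1/2}+C\le-\tfrac12\eta^{-2}V_1+C .$$
For $q=0$, we have $\mathcal LF_0=-\eta^{-2}F_0-\mathrm i\eta^{-1}(F_1+SF_0)$ and $F_0'=\mathrm i\eta^{-1}F_0$. Hence
$$V_0'\le-\eta^{-2}V_0+2\eta^{-1}V_0^{1/2}(V_1^{1/2}+\eta)+C\eta^2\le-\tfrac12\eta^{-2}V_0+C(V_1+\eta^2).$$
Both initial values are bounded, and $T\ge1$. Integrating gives first $\int_0^TV_1\le CT\eta^2$ and then $\int_0^TV_0\le C(\eta^2+T\eta^4)$. We conclude that
$$\mathrm{KL}(Q_1\|Q_0)\le C(\eta^2+T\eta^6).$$

*Many pairs.* Take $L=\lfloor p/2\rfloor\ge2$ independent copies, adding an isolated Ornstein–Uhlenbeck node if $p$ is odd. Under hypothesis $0$ every copy has $\iota=0$. Under hypothesis $l\ge1$, only copy $l$ has $\iota=1$. The resulting matrices $\Omega$ are $\eta^2/64$ apart in $\|\cdot\|_\infty$.

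Choose $\eta=c(\log p/T)^{1/6}$, with $c$ so small that each divergence from hypothesis $0$ is at most $a\log L$, where $a=1/100$. By Theorem 2.5 of Tsybakov (2009), every estimator then errs by at least half the separation, under some hypothesis, with probability at least
$$\frac{\sqrt L}{1+\sqrt L}\Big(1-2a-\sqrt{2a/\log L}\Big)\ge\frac13 .\qquad∎$$

**Proof of Theorem 3.** (i) Quadratic variation determines $\sigma_i$ and $\sigma_j$. Let $Y^{(\delta)}$ be statistic (3) for a block starting at time 1. For a fixed system, $\mathbb Er_i(X_1)\to0$ as $\delta\to0$, by mean-square continuity. The curl is bounded and continuous, so Lemma 1 gives, for bounded measurable $g$,
$$\mathbb E[g(X_{1,i},X_{1,j})Y^{(\delta)}]\longrightarrow\mathbb E[g(X_{1,i},X_{1,j})\,\omega_{ij}(X_1)].$$
The law of the two channels thus determines the function (4) almost surely. The law of $X_1$ has full support, by (11) with $s_0=1$, so (4) is determined everywhere. Consequently,
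$$\sigma_j^2(\tilde\varphi_{ij}'-\varphi_{ij}')(x_j)=\sigma_i^2(\tilde\varphi_{ji}'-\varphi_{ji}')(x_i)\qquad\text{for all }x_i,x_j .$$
Both sides must equal a constant $\kappa$. If the couplings of both networks are bounded, integrating (6) forces $\kappa=0$.

(ii) The construction is an all-pass filter, and is an instance of the intertwinings of Rogers and Pitman (1981). Choose $a\in\mathbb R^N$ supported on $\{i,j\}$ with $-\sigma_i\sigma_ja_ia_j=\kappa$, and put $\gamma=(1+|a|^2)/2$. With an additional independent Brownian motion $W^*$ and an independent $y_0\sim N(0,1)$, define
$$dy=-\gamma y\,dt+dW^*-a^\top dW,\qquad d\tilde W=a\,y\,dt+dW .$$
Then $y$ is stationary with unit variance. The process $\tilde W$ is centered Gaussian, and the covariance density of its increments at times $t>s$ is
$$aa^\top e^{-\gamma(t-s)}-aa^\top e^{-\gamma(t-s)}=0 .$$
So $\tilde W$ is a standard Brownian motion independent of $X_0$. The solution of $dX=b(X)\,dt+\Sigma\,d\tilde W$ therefore has the original law.

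Introduce the hidden node $Z=y+a^\top\Sigma^{-1}X$. Then
$$\begin{aligned}dX&=\{b(X)+\Sigma a(Z-a^\top\Sigma^{-1}X)\}\,dt+\Sigma\,dW,\\ dZ&=\{a^\top\Sigma^{-1}b(X)+(|a|^2-\gamma)(Z-a^\top\Sigma^{-1}X)\}\,dt+dW^* .\end{aligned}$$
This is an additive network of the form (1), and it is linear if $b$ is. The derivative $\partial_jb_i$ has changed by $-\sigma_ia_ia_j/\sigma_j=\kappa/\sigma_j^2$. Likewise, $\partial_ib_j$ has changed by $\kappa/\sigma_i^2$. ∎

**Proof of Theorem 4.** (i) Put $\beta=(\sigma_j^2A_{ij},\sigma_i^2A_{ji})^\top$, so that $\omega_{ij}(X_{t_k})=z_k^\top\beta$. Assumption 1 gives $|\beta|\le C$. Itô's formula applied to the two terms of (4) gives
$$\langle|\bar\omega_k-\omega_{ij}(X_{t_k})|\rangle\le C\delta(1+M_i+M_j).\tag{13}$$
Apply Theorem 1 with $g_k$ proportional to each coordinate of $z_k$. Together with Lemma 3 and (13), this yields $|\hat G(\hat\beta-\beta)|\le C\varepsilon_T$.

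Since $\varphi$ is not affine, there are $y,y'$ with $\varphi'(y)\neq0$ and $\varphi'(y')\ne\varphi'(y)$. The regressors at $(x_i,x_j)=(y,y)$ and $(y,y')$ are linearly independent. By continuity, there are disjoint squares around these points such that $zz^\top+z'z'^\top\succeq cI$ whenever $z$ comes from the first square and $z'$ from the second. By Lemma 4, each square is visited in a fixed fraction of the blocks. Hence $\hat G\succeq cI$ and $|\hat\beta-\beta|\le C\varepsilon_T$. The failure probability $2e^{-cT}$ is at most $2e^{-\zeta}$ once $\varepsilon_T$ is small.

For the variance, write $u_{k,j}=\sigma_j\xi_{k,j}+\tilde u_{k,j}+\bar u_{k,j}$ as in Lemma 1. The $\xi_{k,j}$ are independent $N(0,2\delta)$ variables. Bernstein's inequality gives $\langle\tilde u_{k,j}^2\rangle\le C\delta^3$, and $\langle\bar u_{k,j}^2\rangle\le\delta^2R_j$ by definition. By the triangle inequality in the empirical norm, with probability at least $1-Ce^{-\zeta}$,
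$$|\hat\sigma_j-\sigma_j|\le C\big(\sqrt{\zeta/n}+\delta+R_j\big).\tag{14}$$
Dividing $\hat\beta_1$ by $\hat\sigma_j^2$ proves (i).

(ii) The hypotheses imply $\delta\to0$ and $T\to\infty$. The variables $E_k=(\xi_{k,i}'\xi_{k,j}-\xi_{k,i}\xi_{k,j}')/\delta$ are independent of $\mathcal F_{t_k}$. They have a fixed law, with mean zero and variance 6.

By the proof of Lemma 1, $Y_k^\circ-\sigma_i\sigma_jE_k/\delta-\bar\omega_k$ has conditional mean $O(\delta)$ and bounded conditional variance. Using (12) with $\lambda=\delta$, (13) and Lemma 3,
$$\hat G(\hat\beta-\beta)=\frac{\sigma_i\sigma_j}\delta\langle z_kE_k\rangle+O_P(\delta+n^{-1/2}+T^{-1}).$$
The remainder is $o_P((\delta T)^{-1/2})$, and so is the error in (14). By (9), $\hat G-\mathbb E\hat G\to0$ in probability. By the proof of (i), $\mathbb E\hat G\succeq cI$ eventually. The $z_k$ are bounded, so the martingale central limit theorem gives
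$$\sqrt n\,(6\,\mathbb E\hat G)^{-1/2}\langle z_kE_k\rangle\Rightarrow N(0,I_2).$$
The claim follows from Slutsky's lemma.

(iii) The moment condition gives $\mathbb E|X_{t+\delta}-X_t|^2\le CN\delta$. Since $b$ is $K$-Lipschitz, $\sum_{l\le N}\mathbb ER_l\le CN\delta$. Also $\sum_{l\le N}\mathbb EM_l\le CN$. For a random pair, Markov's inequality gives $R_i+R_j\le C\delta$ and $M_i+M_j\le C$ with probability at least $1-\alpha/2$, where $C$ depends on $\alpha$. The proof of (i) used Assumption 2 only through these two bounds. Repeat it with $\zeta$ a large constant. ∎

**Proof of Theorem 5.** The number of cells depends only on $K$ and $\theta$. By Lemmas 3 and 4, every cell is visited in a fraction at least $c$ of the blocks. Apply Theorem 1 with $g_k$ the indicator of a cell, and use (13). The average of $Y_k$ over that cell is then within $C\varepsilon_T$ of the average of $\omega_{ij}(X_{t_k})$ over the same blocks.

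Each cell has side at most $\theta/(20K^5)$, so $\omega_{ij}$ varies by at most $\theta/(10K^2)$ on it. For small $\varepsilon_T$, each cell average is therefore within $\theta/(5K^2)$ of every value of $\omega_{ij}$ on that cell.

If there is no edge $j\to i$, then (4) does not depend on $x_j$. Averages with the same interval $I$ then differ by at most $2\theta/(5K^2)$. If there is an edge, then (4) varies by at least $\theta/K^2$ in $x_j$, so two such averages differ by at least $3\theta/(5K^2)$. The threshold separates these cases. ∎

**Proof of Theorem 6.** The proofs of Theorem 1 and Lemmas 3 and 4 use only that the blocks are disjoint, with length and spacing comparable to $\delta$. They therefore apply at each spacing $a\delta$.

*Bias.* Let $\mathcal A_d$ consist of linear combinations of monomials whose coefficients have absolute sum at most $d$. Here a monomial is a product of at most $d$ factors, each of the form $x_l$ or $\varphi^{(q)}(x_l)$ with $0\le q\le d$. A monomial involves at most $d$ coordinates, and each $b_l$ belongs to $\mathcal A_C$. Thus multiplication and the generator $\mathcal L$ of (1) both map $\mathcal A_d$ into some $\mathcal A_{d'}$, with $d'$ independent of $N$.

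For $s\le t\le3m\delta$, apply Dynkin's formula repeatedly, first on $[s,t]$ and then on $[0,s]$. This gives
$$\mathbb E_x[X_{t,i}X_{s,j}]=\sum_{q+q'\le m+1}\frac{(t-s)^qs^{q'}}{q!\,q'!}\,\mathcal L^{q'}(x_j\mathcal L^qx_i)(x)+O\big(t^{m+2}Q(x)\big).$$
By (10) and the arithmetic–geometric mean inequality, we may take $Q(x)=1+\sum_l\nu_l|x_l|^C$ for a probability vector $\nu$ depending on $(i,j)$. We choose $Q$ to cover also the expansions with the indices exchanged or equal.

At spacing $\Delta\le m\delta$, it follows that $\Delta^2\mathbb E_xY$ is a polynomial of degree at most $m+1$ in $\Delta$, up to $O(\Delta^{m+2}Q(x))$. By Lemma 1 and the bound on $r_i$ in Lemma 3, $\mathbb E_xY\to\omega_{ij}(x)$ as $\Delta\to0$. Hence
$$\mathbb E_xY=\omega_{ij}(x)+\sum_{q=1}^{m-1}c_q(x)\Delta^q+O(\Delta^mQ(x)).$$
The same reasoning applies to $\mathbb E_xu_j^2/(2\Delta)$, whose leading term is $\sigma_j^2$.

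We have $\sum_aw_a=1$ and $\sum_aw_aa^q=0$ for $1\le q<m$. The combined statistics therefore have conditional means $z_k^\top\beta$ and $\sigma_j^2$, up to $O(\delta^mQ(X_{t_k}))$. By (10), $\|X_{t,l}\|_{L^q}\le C\sqrt q$. So $\langle Q(X_{t_k})\rangle\le C\zeta^C$ with probability at least $1-e^{-\zeta}$.

*Fluctuation.* At each spacing,
$$Y_k-\mathbb E[Y_k\mid\mathcal F_{t_k}]=\{Y_k^\circ-\mathbb E[Y_k^\circ\mid\mathcal F_{t_k}]\}+Y_k^\times .$$
Weighted averages of the first term are $O(\sqrt{\zeta/(\delta T)})$, as in Theorem 1. For the second, use (12) with $\lambda=\sqrt{\zeta/n}$ and $R_i+R_j\le C\delta$, which gives $O(\sqrt{\zeta/n})$. The same two arguments bound the fluctuation of the variance estimate by $O(\sqrt{\zeta/n})$. Finally, $\hat G\succeq cI$ as in Theorem 4. Combining these bounds proves the theorem. ∎
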